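# Necessity and sufficiency of out-of-band frequencies for dequantizing quantum machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit (PQC) computes a trigonometric polynomial with a known frequency set, and the theory of dequantization via random Fourier features (RFF) draws its frequencies from that set. We show that this restriction can cost an exponential factor. We construct a polynomial-size PQC on $d$-dimensional data which RFF dequantizes in polynomial time on every regression problem with bounded labels. Yet on one such problem, every re-weighting of the circuit's own frequencies needs $2^{\Omega(d)}$ features. We then determine how far beyond those frequencies one has to sample. For circuits with trainable input offsets, widening the band by a factor $O(\sqrt d)$ lets RFF match every normalized kernel, classical or quantum. A factor $\Omega(\sqrt{d/\log d})$ can be necessary.

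## 1 Introduction

When data enters a PQC through Hamiltonian evolutions, the resulting model is a trigonometric polynomial whose frequency set is fixed by the encoding [SSM21]. This suggests training a classical linear model with the same frequencies [SEM23]. There are usually exponentially many of them, and Ref. [LTD+22] proposed to subsample them with random Fourier features [RR07].

Sweke et al. [SRJ+25] analysed when this matches the true risk of the best PQC model. They observed that the kernel may be chosen freely, and introduced the *re-weighted PQC kernels*, one for each distribution on the circuit's frequencies. They also singled out *problem-independent* dequantization, in which one re-weighting serves an architecture on all regression problems.

Later work keeps the frequency set. Ref. [SBS+25] treats classification and quantum kernels, and *defines* RFF dequantization through a distribution on the circuit's frequencies. Refs. [STJ24, SSG25] evaluate kernels on that set exactly, by tensor network contraction. Ref. [TMML24] designs circuits that avoid random features through a large weight vector in the same feature space, and notes that a different feature map would need a refined analysis.

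The restriction looks harmless, since an integer frequency that the circuit cannot express is orthogonal to everything it can express. But that orthogonality refers to uniformly distributed inputs. Here we ask what the restriction costs for general inputs, and find the following.

1. **It can cost an exponential factor** (Theorem 1). There is a polynomial-size architecture which RFF dequantizes efficiently, for all problems and all accuracies. Every re-weighted PQC kernel fails on it, even one chosen with full knowledge of the problem.
2. **A band wider by $O(\sqrt d)$ is always enough** (Theorem 2). For architectures with trainable input offsets, a re-weighting of the wider band is as good as an arbitrary kernel, up to a factor of two.
3. **The factor $\sqrt d$ is optimal up to $\sqrt{\log d}$** (Theorem 3).

To our knowledge, no separation between RFF inside and outside the circuit's frequency set was known.

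Section 2 fixes notation, and Section 3 makes the questions precise. The answers are stated in Section 4 and discussed in Sections 5 and 6. The appendices contain the proofs.

## 2 Setting and preliminaries

### 2.1 Regression and PQC models

Let $\mathcal X=[0,2\pi)^d$, with addition modulo $2\pi$. A regression problem is a distribution of pairs $(x,y)\in\mathcal X\times\mathbb R$, and $R(h)=\mathbb E(y-h(x))^2$ is the true risk.

Put $\Omega_\Lambda=\{-\Lambda,\dots,\Lambda\}^d$, and let $\mathcal T_\Lambda$ be the space of real trigonometric polynomials with frequencies in $\Omega_\Lambda$. We call $\Lambda$ the *bandwidth*. The sum of the absolute values of the Fourier coefficients of $h$ is written $\|\hat h\|_1$.

A PQC architecture defines a class $\mathcal F$ of functions $f_\theta(x)=\langle0|U^\dagger(x,\theta)\,O\,U(x,\theta)|0\rangle$. If each $x_j$ enters through $L$ Pauli rotations $e^{-\mathrm ix_jZ/2}$, the frequency set is $\Omega_L$ and $\mathcal F\subset\mathcal T_L$ [SSM21]. We call the case $L=1$ *single-upload*, and frequencies outside $\Omega_L$ *out-of-band*. An architecture has *trainable offsets* if each $x_j$ is shifted by its own free parameter, in which case $\mathcal F$ is closed under translations.

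### 2.2 Kernels and random Fourier features

All kernels are positive semidefinite and normalized so that $K(x,x)\le1$. The reproducing kernel Hilbert space (RKHS) of $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$.

A finitely supported distribution $p$ on $\mathbb Z^d$ defines the kernel $K_p(x,x')=\mathbb E_{\omega\sim p}\cos\langle\omega,x-x'\rangle$. We say that $p$ has bandwidth $\Lambda$ if it is supported in $\Omega_\Lambda$. The re-weighted PQC kernels of Ref. [SRJ+25] are the $K_p$ of bandwidth $L$. The RKHS norm is

$$\|g\|_{K_p}^2=\min\Big\{\mathbb E|\alpha|^2:\ g(x)=\operatorname{Re}\,\mathbb E_{\omega\sim p}\big[\alpha\,e^{\mathrm i\langle\omega,x\rangle}\big]\Big\}.\tag{1}$$

Here $\alpha$ is a complex function of $\omega$. By Jensen's inequality it may also depend on further randomness. Eq. (1) shows that the norm is translation invariant and that $\|\hat g\|_1\le\|g\|_{K_p}$.

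**Algorithm 1 (RFF regression).** Draw $M$ independent pairs $(\omega_i,\gamma_i)$, with $\omega_i\sim p$ and $\gamma_i$ uniform in $[0,2\pi)$. Set $\phi_M(x)=\sqrt{2/M}\,\big(\cos(\langle\omega_i,x\rangle+\gamma_i)\big)_{i\le M}$. Given $n$ samples, output $h_{\rm RFF}=\langle u,\phi_M\rangle$, where $u$ minimizes the empirical risk plus $\lambda\|u\|^2$ and $\lambda=n^{-1/2}$.

This is the algorithm of Ref. [SRJ+25], except that $p$ need not have bandwidth $L$.

## 3 Potential of out-of-band frequencies

Problem-independent dequantization is governed by uniform approximation.

**Definition 1 (Covering).** A kernel $K$ *$(B,\epsilon)$-covers* $\mathcal F$ if for every $f\in\mathcal F$ there is $g\in\mathcal H_K$ with $\|g\|_K\le B$ and $\|f-g\|_\infty\le\epsilon$.

**Lemma 1 (Covering and dequantization).**

*(a) Let $K_p$ $(B,\epsilon)$-cover $\mathcal F$. For every regression problem, with $R^*=\inf_{f\in\mathcal F}R(f)$,*

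$$\mathbb E\,R(h_{\rm RFF})\le\Big(1+\frac2{\sqrt n}\Big)^2\Big[\big(\sqrt{R^*}+\epsilon\big)^2+\frac{2B^2}M+\frac{B^2}{\sqrt n}\Big].$$

*(b) Suppose that for every $f\in\mathcal F$ and every finitely supported input distribution with labels $y=f(x)$, some $h$ with $\|h\|_K\le B$ has $R(h)\le\epsilon^2$. Then $K$ $(B,\epsilon)$-covers $\mathcal F$.*

The proof, in Appendix A, is standard. By (a), if labels and models are bounded and $B=\mathrm{poly}(d,1/\epsilon)$, then polynomial $n$ and $M$ give expected risk $R^*+O(\epsilon)$. Part (b) applies to kernel ridge regression, whose output has norm at most $\|f\|_\infty/\sqrt\lambda$.

**Observation 1.** Let $f\in\mathcal T_L$ and $g\in\mathcal H_{K_p}$. Deleting the out-of-band terms of $g$ increases neither $\|g\|_{K_p}$ nor the $L^2$ distance from $g$ to $f$ under the uniform distribution.

This follows from Eq. (1) and Parseval's identity. The upper bound of Ref. [SRJ+25] represents the PQC function exactly, and its lower bound uses the uniform $L^2$ norm, so neither is affected by out-of-band frequencies. Deleting terms can, however, destroy a *uniform* approximation. This leaves two questions.

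**Question 1.** If some distribution on $\mathbb Z^d$ makes RFF an efficient dequantization of an architecture, does some re-weighted PQC kernel do the same?

**Question 2.** If not, how large a bandwidth is needed?

**Note on related work.** The closest results we know are degree–weight trade-offs on the Boolean cube. The AND of $n$ bits has Fourier $\ell_1$ norm one, while its approximations of total degree $D$ need norm $2^{\tilde\Omega(n/D)}$ [STT12, BMTW19]. The set $\Omega_L$ bounds the degree in each variable separately. On the cube that is no restriction at all, so different examples are needed here.

## 4 Separations and bandwidth guarantees

### 4.1 Lower bounds for band-limited methods

Both of our examples consist of the translates $f_\theta=f(\cdot-\theta)$ of one function with $\|f\|_\infty\le2$.

**Definition 2 (Hardness).** Such a class is *$H$-hard at bandwidth $\Lambda$* if there are regression problems $P_\theta$, with labels $y=f_\theta(x)$, that have the following properties. Call $h\in\mathcal T_\Lambda$ *accurate* if its risk on $P_\theta$ is at most $1/200$.

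1. Every accurate $h$ has $\|\hat h\|_1\ge H$.
2. No linear combination of fewer than $H^2/18$ features $\cos(\langle\omega,x\rangle+\gamma)$ with $\omega\in\Omega_\Lambda$ is accurate.
3. For every kernel with $\mathcal H_K\subseteq\mathcal T_\Lambda$, and for at least three quarters of all $\theta$, every accurate $h\in\mathcal H_K$ has $\|h\|_K\ge H/2$.

The PQC class attains zero risk on every $P_\theta$. Property 2 bounds the number of features, however they are selected and trained. The output of Algorithm 1 satisfies $\|\hat h\|_1\le\sqrt2\|u\|\le\sqrt{8/\lambda}$, so property 1 forces $n\ge H^4/64$ for every $M$.

Property 3 also applies to kernels that are not shift invariant. These include those of Refs. [STJ24, SSG25], and fidelity quantum kernels with the same encoding gates. It rules out ridge regression with them unless $\lambda\le16/H^2$.

Hardness can be certified by a dual witness, as is usual for approximate degree [BMTW19].

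**Lemma 2 (Hardness from a witness).** *Let $\|f\|_\infty\le2$, and let $(x,\sigma)\in\mathcal X\times[-1,1]$ be a random pair with*

$$\mathbb E[\sigma f(x)]\ge\tfrac15,\qquad\big|\mathbb E[\sigma e^{\mathrm i\langle\omega,x\rangle}]\big|\le\eta\quad\text{for all }\omega\in\Omega_\Lambda .$$

*Then the translates of $f$ are $1/(10\eta)$-hard at bandwidth $\Lambda$.*

The proof is in Appendix B.

### 4.2 The circuit's own frequencies are not enough

**Theorem 1 (Exponential separation).** *Fix an integer $\Lambda\ge1$ and a prime $q\ge4(2\Lambda+1)^4$. For every $k\ge1$ and $d=2(q+1)k$, there is a single-upload architecture with trainable offsets, $\mathrm{poly}(d)$ gates and $\|O\|\le1$, whose class $\mathcal F$ has the following properties.*

*(a) For every $\epsilon\in(0,1/2]$ there is a distribution $p$ of bandwidth $q$, classically samplable in time $\mathrm{poly}(d,1/\epsilon)$, such that $K_p$ $(d^2\epsilon^{-c},\epsilon)$-covers $\mathcal F$. The constant $c$ depends only on $q$.*

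*(b) $\mathcal F$ is $2^k/10$-hard at bandwidth $\Lambda$.*

The proof is in Appendix C. The circuit reads two polynomials $a,b$ over $\mathbb F_q$ from one part of its input. It checks that the other part is close to an encoding of the product $ab$, and outputs the real part of a character of $ab$. On valid inputs this character is a single out-of-band frequency, and it is almost uncorrelated with every frequency in $\Omega_\Lambda$.

The main work is to approximate the circuit on *all* inputs. We sharpen its check by an amount controlled by a parameter. Very sharp checks have approximations of small norm, by erasure decoding and polynomial fingerprinting. We then recover the original check by Richardson extrapolation, the device also used in quantum error mitigation [TBG17]. The cost of this extrapolation does not depend on $d$.

**Summary.** The answer to Question 1 is no. It remains no if the band is widened by any fixed constant factor.

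### 4.3 A bandwidth that always suffices

**Theorem 2 (Reduction to bounded bandwidth).** *Let $\mathcal F\subset\mathcal T_L$, and let $K$ be any kernel that $(B,\epsilon)$-covers all translates of functions in $\mathcal F$. For every integer $\Lambda\ge6L$ there is a distribution $p$ of bandwidth $\Lambda$ such that $K_p$ $(\kappa B,\kappa\epsilon)$-covers $\mathcal F$, where*

$$\kappa=\exp\big(21\,dL^2/\Lambda^2\big).$$

*In particular, $\kappa<2$ when $\Lambda\ge6L\sqrt d$.*

The proof, in Appendix D, combines two classical tools: Jackson-type smoothing [DL93], and the averaging over translations used for XOR functions in communication complexity [LS09].

The condition on translates is automatic for architectures with trainable offsets. It is also automatic, for every architecture, if $K=K_{p'}$. In that case $p$ is obtained by symmetrizing $p'$ and reducing it modulo $2\Lambda+1$, so efficient sampling is preserved. For general $K$ we make no claim about the cost of sampling.

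**Summary.** Suppose that ridge regression with some kernel and inverse-polynomial regularization dequantizes, on all problems, a bounded architecture with trainable offsets. By Lemma 1 and Theorem 2, so does RFF at bandwidth $O(L\sqrt d)$, with polynomially many samples and features.

### 4.4 Lower bounds on the bandwidth

**Theorem 3 (Near-optimality of $\sqrt d$).** *For every integer $\Lambda\ge1$ and $\epsilon\in(0,1/25]$, there is a single-upload architecture with trainable offsets and $\|O\|\le1/\epsilon$, in dimension*

$$d=O\big(\Lambda^2\epsilon^{-8}\log(\Lambda/\epsilon)\big),$$

*whose class is $(1,\epsilon)$-covered by some $K_p$ of bandwidth $2\Lambda+1$, but is $2^\Lambda/10$-hard at bandwidth $\Lambda$.*

The proof is in Appendix E. In contrast to Theorem 1, the architecture depends on $\epsilon$, and we do not show that its observable can be measured efficiently.

Theorems 1 and 3 extend to $L$ uploads, with all bandwidths multiplied by $L$. Replace $f(x)$ by $f(Lx)$, and replace the witness $x$ by a uniformly random solution $x'$ of $Lx'=x$. Then $\mathbb E[\sigma e^{\mathrm i\langle\omega,x'\rangle}]$ vanishes unless $\omega\in L\mathbb Z^d$, in which case it equals $\mathbb E[\sigma e^{\mathrm i\langle\omega/L,x\rangle}]$.

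**Summary.** For fixed $\epsilon$, Theorem 3 has $\Lambda=\Omega(\sqrt{d/\log d})$. The smallest bandwidth at which Theorem 2 holds with constant $\kappa$ therefore lies between $\Omega(L\sqrt{d/\log d})$ and $O(L\sqrt d)$.

## 5 Discussion and conclusions

Our results are consistent with the theorems of Ref. [SRJ+25], but limit what can be concluded when their conditions fail. In the architecture of Theorem 1, every PQC function has exponential Fourier $\ell_1$ norm, and hence exponential RKHS norm under every re-weighting. Every in-band approximation of small constant uniform error also has exponential norm. Nevertheless, RFF dequantizes the architecture. So for general input distributions, the failure of all in-band methods does not certify that a circuit resists RFF.

Theorem 2 says what a valid certificate looks like. If the PQC class has an exponentially small witness at bandwidth $\lceil6L\sqrt d\rceil$ and has trainable offsets, then no kernel at all covers it with polynomial norm and small constant error.

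The examples are designed for the purpose, and we claim no quantum advantage for them. Their hard input distributions are highly structured, and by Observation 1 they could not be uniform.

## 6 Future directions

**A single example.** The exponent $c$ in Theorem 1 grows with $\Lambda$. We do not know whether a polynomial-size architecture can require bandwidth $d^{1/2-o(1)}$ while being covered with $B=\mathrm{poly}(d,1/\epsilon)$ at all accuracies. The gap of $\sqrt{\log d}$ also remains open.

**Practical architectures.** It would be useful to know whether out-of-band sampling helps for commonly used circuits on correlated data, and which conditions on the inputs make the circuit's own frequencies sufficient.

## Appendix A: Proof of Lemma 1

(a) Fix $f\in\mathcal F$, a function $g$ covering it, and an optimal $\alpha$ in Eq. (1). Set $u_i=\sqrt{2/M}\operatorname{Re}(\alpha(\omega_i)e^{-\mathrm i\gamma_i})$ and $h_u=\langle u,\phi_M\rangle$. Over the random features we have $\mathbb E\|u\|^2\le B^2$, $\mathbb Eh_u(x)=g(x)$ and $\operatorname{Var}h_u(x)\le2B^2/M$. Hence

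$$\mathbb ER(h_u)\le(\sqrt{R(f)}+\epsilon)^2+2B^2/M.$$

Now fix the features and use the leave-one-out argument of Ref. [Zha03]. Draw $n+1$ samples, and let $\bar u$ minimize the sum of their squared residuals plus $n\lambda\|\cdot\|^2$. Omitting sample $i$ from this objective gives the output of Algorithm 1 on the other $n$ samples.

Write $\phi_i=\phi_M(x_i)$. By the Sherman–Morrison formula, the omission multiplies the residual at sample $i$ by

$$1+\phi_i^T\Big(n\lambda I+\sum_{j\ne i}\phi_j\phi_j^T\Big)^{-1}\phi_i\le1+\frac2{n\lambda}.$$

Average the squared residuals over $i$, and compare the objective at $\bar u$ with that at $u$. The expected risk of $h_{\rm RFF}$ is then at most $(1+2/(n\lambda))^2\big(R(h_u)+\lambda\|u\|^2\big)$. Finally, average over the features and take the infimum over $f$.

(b) Let $Y\subset\mathcal X$ be finite. The risk is convex in $h$ and linear in the distribution on $Y$. The minimax theorem gives $h$ with $\|h\|_K\le B$ and $|h-f|\le\epsilon$ on $Y$. These $h$ form a weakly closed subset of a weakly compact ball. As $Y$ varies, the subsets have the finite intersection property, so they have a common point. ∎

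## Appendix B: Proof of Lemma 2

Let the input of $P_\theta$ be $x+\theta$ with probability $1/2$, and uniform otherwise. An accurate $h$ is within $L^2$ distance $1/10$ of $f_\theta$ under each of the two components.

The first component gives

$$\tfrac1{10}\le\mathbb E[\sigma h(x+\theta)]\le\eta\|\hat h\|_1,\tag{2}$$

which is property 1 with $H=1/(10\eta)$. The second gives $\|\hat h\|_2\le3$. A combination of $M$ features has at most $2M$ nonzero Fourier coefficients, so $H\le3\sqrt{2M}$. This is property 2.

For property 3, an orthonormal basis of $\mathcal H_K$ gives a feature map $\phi$ with components in $\mathcal T_\Lambda$ and $\|\phi(x)\|\le1$. Put $\bar\phi(\theta)=\mathbb E[\sigma\phi(x+\theta)]$. By Parseval's identity,

$$\mathbb E_\theta\|\bar\phi(\theta)\|^2=\sum_{\omega\in\Omega_\Lambda}\|\hat\phi(\omega)\|^2\,\big|\mathbb E[\sigma e^{\mathrm i\langle\omega,x\rangle}]\big|^2\le\eta^2 .$$

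Thus $\|\bar\phi(\theta)\|\le2\eta$ for at least three quarters of all $\theta$. For these, the first inequality of Eq. (2) gives $1/10\le2\eta\|h\|_K$. ∎

## Appendix C: Proof of Theorem 1

Let $\zeta=e^{2\pi\mathrm i/q}$. In any dimension, define

$$\Psi(u)=\prod_j\cos^2(u_j/2)=\mathbb E_\xi\,e^{\mathrm i\langle\xi,u\rangle},\tag{3}$$

where the $\xi_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

### C.1 A code and a linear functional

Identify $a,b\in\mathbb F_q^k$ with polynomials of degree less than $k$, so that $ab\in\mathbb F_q^{2k-1}$.

Fix a linear map $C:\mathbb F_q^{2k-1}\to\mathbb F_q^{4k}$ that sends every nonzero vector to a vector with more than $k$ nonzero entries. Such a map exists, since a uniformly random one fails with probability at most $q^{2k}\binom{4k}kq^{-3k}\le(16/q)^k<1$.

For a linear functional $\ell$ on $\mathbb F_q^{2k-1}$, put

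$$\operatorname{bias}(\ell)=\Pr_a[\ell(ab)=0\text{ for all }b]=\mathbb E_{a,b}\,\zeta^{\ell(ab)}.$$

For all $r,r'\in\mathbb F_q^k$ we have

$$\big|\mathbb E_{a,b}\,\zeta^{\ell(ab)+\langle r,a\rangle+\langle r',b\rangle}\big|\le\operatorname{bias}(\ell).\tag{4}$$

Indeed, the average over $b$ vanishes unless $\ell(a\,\cdot)=-\langle r',\cdot\rangle$. The set of such $a$ is empty or a coset of $\{a:\ell(a\,\cdot)=0\}$.

Multiplication by a nonzero $a$ is injective, so a uniformly random $\ell$ has $\mathbb E\operatorname{bias}(\ell)\le2q^{-k}$. Since $2q^{-k}(2\Lambda+1)^{4k}\le2^{-k}$, summing over $\omega$ shows that we can fix $\ell$ with

$$\operatorname{bias}\big(\ell+\langle\omega,C\,\cdot\rangle\big)\le2^{-k}\quad\text{for all }\omega\in\{-\Lambda,\dots,\Lambda\}^{4k}.\tag{5}$$

### C.2 The circuit

We first describe how to read one element of $\mathbb F_q$ from $q-1$ data components $s_1,\dots,s_{q-1}$. Put $s_0=0$. Let $e_0$ be the zero string, and let $e_1,\dots,e_{q-1}$ be the strings of weight one on $q-1$ qubits.

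Prepare $q^{-1/2}\sum_j|e_j\rangle$ and apply $e^{-\mathrm is_jZ/2}$ to qubit $j$. Then measure in the Fourier basis of the span of the $|e_j\rangle$. The outcome $\beta\in\mathbb F_q$ has probability

$$\Pi(\beta|s)=\Big|\frac1q\sum_{j=0}^{q-1}e^{\mathrm is_j}\zeta^{-j\beta}\Big|^2 .$$

If $s_j=2\pi j\beta/q$, the outcome is $\beta$ with certainty. Expanding the square gives, with indices modulo $q$,

$$\sum_\beta\Pi(\beta|s)\,\zeta^{r\beta}=\frac1q\sum_{j=0}^{q-1}e^{\mathrm i(s_{j+r}-s_j)}.\tag{6}$$

Split the input as $x=(v,w)$, where $v$ consists of $2k$ blocks of $q-1$ components and $w$ has $4k$ components. The circuit acts as follows.

1. It reads $(a,b)$ from $v$, and computes $z=\frac{2\pi}qC(ab)$.
2. It prepares $e^{-\mathrm iw_jZ/2}|+\rangle$ for each $j$, applies $e^{\mathrm iz_jZ/2}$, and measures in the $\pm$ basis.
3. It outputs $\operatorname{Re}\zeta^{\ell(ab)}$ if all outcomes are $+$, and zero otherwise.

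Deferring the measurements gives a single-upload circuit of polynomial size with $\|O\|\le1$. Its expectation value is

$$f(v,w)=\operatorname{Re}\,\mathbb E_{a,b|v}\big[\zeta^{\ell(ab)}\Psi(w-z)\big].$$

With trainable offsets, $\mathcal F$ is the set of translates of $f$.

### C.3 Proof of part (b)

Draw $a,b$ uniformly. Let $v$ be an input that is read as $(a,b)$ with certainty, as above, and let $w=z$. Put $\sigma=f(x)=\operatorname{Re}\zeta^{\ell(ab)}$. Then

$$\mathbb E[\sigma f(x)]=\tfrac12+\tfrac12\operatorname{bias}(2\ell)\ge\tfrac12 .$$

Let $(\omega',\omega)\in\Omega_\Lambda$. The factor $e^{\mathrm i\langle\omega',v\rangle}$ is $\zeta$ raised to a linear form in $(a,b)$, and $e^{\mathrm i\langle\omega,w\rangle}=\zeta^{\langle\omega,C(ab)\rangle}$. Write $\sigma=\frac12(\zeta^{\ell(ab)}+\zeta^{-\ell(ab)})$, and note that negating a functional preserves its bias. By Eqs. (4) and (5), Lemma 2 applies with $\eta=2^{-k}$.

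### C.4 Proof of part (a)

By translation invariance of the norm, it suffices to cover $f$.

**Step 1: Sharpening the check.** Let $F(u)=\big|q^{-1}\sum_{j=0}^{q-1}e^{\mathrm iju}\big|^2\in[0,1]$. For $\tau\in\mathbb C$, define

$$f^\tau(v,w)=\mathbb E_{a,b|v}\Big[\zeta^{\ell(ab)}\Psi(w-z)\prod_{j=1}^{4k}\big(\tau+(1-\tau)F(w_j-z_j)\big)\Big].$$

This is a polynomial in $\tau$, and $f=\operatorname{Re}f^1$. We claim that

$$\|f^\tau\|_\infty\le1\quad\text{for }|\tau|\le\rho:=1+q^{-2}.\tag{7}$$

Using $1-\cos mu\le m^2(1-\cos u)$ for integer $m$, we get

$$1-F(u)=q^{-2}\sum_{j,j'}\big(1-\cos(j-j')u\big)\le\frac{q^2-1}{3}\sin^2(u/2).$$

For $|\tau|\le\rho$ it follows that

$$|\tau+(1-\tau)F(u)|\le1+(\rho-1)(1-F(u))\le1+\sin^2(u/2).$$

The corresponding factor of $\Psi$ is $1-\sin^2(u/2)$, and the product of the two is at most one. This proves Eq. (7).

**Step 2: Extrapolation.** For an integer $t\ge1$, take nodes $\tau_l=l/(32t)$ for $l=0,\dots,t$. Let $\mu_l$ be the value at $\tau=1$ of the $l$-th Lagrange polynomial. Then

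$$\sum_l|\mu_l|\le\sum_l\frac{(32t)^t}{l!\,(t-l)!}=\frac{(64t)^t}{t!}\le(64e)^t=:W .$$

Hermite's formula for the interpolation error reads

$$f^1-\sum_l\mu_lf^{\tau_l}=\frac1{2\pi\mathrm i}\oint_{|\tau|=\rho}\frac{f^\tau}{\tau-1}\prod_{l=0}^t\frac{1-\tau_l}{\tau-\tau_l}\,\mathrm d\tau .$$

Since $(1-\tau_l)/(\rho-\tau_l)\le1/\rho$, Eq. (7) gives

$$\Big\|f^1-\sum_l\mu_lf^{\tau_l}\Big\|_\infty\le q^2\rho^{-t}.\tag{8}$$

**Step 3: Erasure decoding.** Fix $\tau\in[0,1/32]$. Let $S\subseteq\{1,\dots,4k\}$ contain each index independently with probability $\tau$. Then $f^\tau=\mathbb E_Sf_S$, where

$$f_S(v,w)=\mathbb E_{a,b|v}\Big[\zeta^{\ell(ab)}\Psi(w-z)\prod_{j\notin S}F(w_j-z_j)\Big].$$

We have $|f_S|\le1$ and $\Pr[|S|>k]\le\binom{4k}k32^{-k}\le2^{-k}$. Discarding the sets with $|S|>k$ therefore costs an error of at most $2^{-k}$.

Let $|S|\le k$. By the choice of $C$, the map $\pi\mapsto(C\pi)|_{S^c}$ is injective. Let $D_S$ be a linear left inverse, which Gaussian elimination finds.

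For $j\notin S$, draw $y_j\in\mathbb F_q$ independently from $\Pi(\cdot\,|\,w_j,2w_j,\dots,(q-1)w_j)$. Then $\Pr[y_j=\beta]=F(w_j-2\pi\beta/q)$. So the product of the $F$'s in $f_S$ is the probability that $y=C(ab)|_{S^c}$.

Put $\pi_y=D_Sy$. The event $y=C(ab)|_{S^c}$ occurs exactly when $y=(C\pi_y)|_{S^c}$ and $\pi_y=ab$. The first condition is linear, so its indicator is an average of characters. With Eq. (3), and with $r$ uniform in $\mathbb F_q^{S^c}$, we obtain

$$f_S(v,w)=\mathbb E_{\xi,r}\,e^{\mathrm i\langle\xi,w\rangle}\;\mathbb E_{a,b,y|v,w}\Big[\zeta^{\ell(\pi_y)-\langle\xi,C\pi_y\rangle+\langle r,\,y-(C\pi_y)|_{S^c}\rangle}\;\mathbf 1[\pi_y=ab]\Big].\tag{9}$$

The exponent of $\zeta$ is linear in $y$.

**Step 4: Fingerprinting.** Let $Q$ be a power of $q$, and let $\vartheta$ be uniform in $\mathbb F_Q$. The polynomial $\pi_y-ab$ has degree less than $2k$. Replacing $\mathbf 1[\pi_y=ab]$ by $\Pr_\vartheta[\pi_y(\vartheta)=a(\vartheta)b(\vartheta)]$ therefore changes Eq. (9) by at most $2k/Q$.

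The set $\{(\beta,\beta',\beta\beta')\}\subset\mathbb F_Q^3$ has $Q^2$ elements. Its indicator is thus $\mathbb E_\chi[\iota_\chi\,\chi]$, where $\chi$ is a uniformly random additive character of $\mathbb F_Q^3$ and $|\iota_\chi|\le Q^2$.

Evaluation at $\vartheta$ is $\mathbb F_q$-linear. For fixed $\xi,r,\vartheta,\chi$, the bracket in Eq. (9) now equals $\iota_\chi$ times $\zeta$ raised to an explicit linear form in $(a,b,y)$. Given the input, all entries of $a,b,y$ are independent, so the inner expectation factorizes. Apply Eq. (6) to each factor. This gives

$$\Big\|f^\tau-\mathbb E\big[\alpha\,e^{\mathrm i\langle\omega,\cdot\rangle}\big]\Big\|_\infty\le2^{-k}+2k/Q,\qquad|\alpha|\le Q^2 .\tag{10}$$

Here $\omega$ is computed from $S,\xi,r,\vartheta,\chi$ and the uniform indices in Eq. (6), in time $\mathrm{poly}(d,Q)$. We set $\alpha=0$ and $\omega=0$ when $|S|>k$. The $v$-components of $\omega$ have modulus at most $1$, and its $w$-components have modulus at most $(q-1)+1=q$.

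**Step 5: Parameters.** Take $t=\lceil2q^2\ln(3q^2/\epsilon)\rceil$. Then Eq. (8) is at most $\epsilon/3$, and $W\le\epsilon^{-c'}$ for a constant $c'$ depending only on $q$.

Suppose first that $2^k\ge3W/\epsilon$. Let $Q$ be the least power of $q$ with $Q\ge6kW/\epsilon$. Let $p$ be the uniform mixture of the $t+1$ distributions of $\omega$ in Eq. (10), one for each node. Combining Eqs. (1), (8) and (10) gives a function $g$ with

$$\|f-g\|_\infty\le\epsilon/3+W(2^{-k}+2k/Q)\le\epsilon,\qquad\|g\|_{K_p}\le(t+1)WQ^2\le d^2\epsilon^{-c}.$$

If instead $2^k<3W/\epsilon$, take $p$ uniform on $\Omega_1$ and $g=f$. Parseval's identity gives $\|f\|_{K_p}\le3^{d/2}\le(3W/\epsilon)^{2(q+1)}\le\epsilon^{-c}$, after increasing $c$ if necessary. ∎

## Appendix D: Proof of Theorem 2

**A reproducing filter.** We start in one variable, with normalized integrals over $[-\pi,\pi]$. The Fejér–Korovkin kernel $J$ is an even, nonnegative trigonometric polynomial of degree $\Lambda$ with $\int J=1$ and $\int J(u)\cos u=\cos\frac\pi{\Lambda+2}$ [Kor60]. Since $u^2\le\frac{\pi^2}2(1-\cos u)$, we have $\int u^2J(u)\le\pi^4/(4\Lambda^2)$.

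For $h$ of degree at most $L$, Bernstein's inequality states that $\|h''\|_\infty\le L^2\|h\|_\infty$ [DL93]. Taylor's formula then gives

$$\|J*h-h\|_\infty\le\delta\|h\|_\infty,\qquad\delta=13L^2/\Lambda^2\le13/36 .$$

So the functional $J*h\mapsto h(0)$ is well defined and has norm at most $(1-\delta)^{-1}\le e^{21L^2/\Lambda^2}$. By the Hahn–Banach and Riesz theorems, there is a real measure $\nu$ of total variation at most this number with $(\nu*J*h)(0)=h(0)$. Applying this to translates of $h$ gives $\nu*J*h=h$.

Let $V$ be the $d$-fold tensor power of $\nu*J$. Let $\Gamma\subset\mathcal X$ be the subgroup with $2\Lambda+1$ equally spaced points per axis, whose characters are indexed by $\Omega_\Lambda$. For $G:\Gamma\to\mathbb R$, put

$$TG(x)=\mathbb E_{y\in\Gamma}V(x-y)G(y)=\sum_{\omega\in\Omega_\Lambda}\hat V(\omega)\hat G(\omega)e^{\mathrm i\langle\omega,x\rangle}.$$

Every translate of $J$ has average one on the grid. Hence

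$$\|TG\|_\infty\le\kappa\max_\Gamma|G|,\qquad|\hat V(\omega)|\le\kappa,\qquad T(f|_\Gamma)=f\ \text{ for }f\in\mathcal T_L .\tag{11}$$

**Averaging the kernel.** Let $\phi(x)=K(x,\cdot)$. Take Fourier transforms on $\Gamma$, with values in the complexification of $\mathcal H_K$. Then $\sum_\omega\|\hat\phi(\omega)\|^2\le1$, so there is a distribution $p$ on $\Omega_\Lambda$ with $p(\omega)\ge\|\hat\phi(\omega)\|^2$.

Fix $f\in\mathcal F$. For each $s\in\Gamma$, choose $u_s\in\mathcal H_K$ of norm at most $B$ that is uniformly within $\epsilon$ of $f(\cdot-s)$. Define

$$G(y)=\mathbb E_{s\in\Gamma}\langle u_s,\phi(y+s)\rangle .$$

Then $|G-f|\le\epsilon$ on $\Gamma$. Let $\hat u$ be the Fourier transform of $s\mapsto u_s$. The Cauchy–Schwarz inequality gives $|\hat G(\omega)|^2\le\|\hat u(-\omega)\|^2p(\omega)$, and so

$$\sum_{\omega:\,p(\omega)>0}|\hat G(\omega)|^2/p(\omega)\le\mathbb E_s\|u_s\|^2\le B^2 .$$

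By Eqs. (1) and (11), we have $\|TG\|_{K_p}\le\kappa B$ and $\|TG-f\|_\infty\le\kappa\epsilon$. ∎

## Appendix E: Proof of Theorem 3

Put $\delta=\epsilon^2/4$ and $m=\lceil64\Lambda^2\epsilon^{-4}\rceil$, so that $2\Lambda/\sqrt m\le\delta$. The input is $x=(v,w)$, where $v$ has $N$ components and $w$ has $m$ components.

**Random features.** Let $\varphi_i(w)=\cos(\langle\xi^{(i)},w\rangle+\gamma_i)$ for $i\le N$, with independent $\xi^{(i)}$ as in Eq. (3) and uniform $\gamma_i$. Put $\Phi=N^{-1/2}(\varphi_i)_{i\le N}$, so that $\|\Phi(w)\|\le1$. For some $N=O(m\delta^{-2}\log(m/\delta))$ we can fix the features so that

$$\big|2\langle\Phi(w),\Phi(w')\rangle-\Psi(w-w')\big|\le\delta\quad\text{for all }w,w'.\tag{12}$$

This is the argument of Ref. [RR07]. At a fixed pair, Hoeffding's inequality bounds the probability of a deviation above $\delta/2$ by $2e^{-N\delta^2/32}$. The deviation is $5m$-Lipschitz in the maximum norm, so a union bound over a grid of $O(m/\delta)^{2m}$ pairs suffices. The dimension $d=N+m$ is as claimed.

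**The out-of-band function.** Define

$$G(w)=\frac1m\sum_{j=1}^m\cos(2\Lambda w_j),\qquad g(v,w)=G(w)\,\frac1N\sum_{i=1}^N\cos(v_i)\,\varphi_i(w).$$

This is an average of exponentials with unimodular coefficients and frequencies in $\Omega_{2\Lambda+1}$. By Eq. (1), $\|g\|_{K_p}\le1$ for the corresponding $p$.

**The circuit.** Fix $s\in\{\pm1\}^N$. We use a greedy decomposition in the manner of Ref. [FK99]. Start from $r=s/\sqrt N$. While some $w$ has $|\langle r,\Phi(w)\rangle|>\epsilon/2$, subtract $\pm\frac\epsilon2\Phi(w)$ from $r$, choosing the sign of the inner product. Each step lowers $\|r\|^2$ by at least $\epsilon^2/4$, so there are at most $4/\epsilon^2$ steps. We obtain points $w^{(l)}$ and coefficients $c_l$, depending on $s$, with $\sum_l|c_l|\le2/\epsilon$ and

$$\Big|\frac1N\sum_is_i\varphi_i(w)-\sum_lc_l\langle\Phi(w^{(l)}),\Phi(w)\rangle\Big|\le\frac\epsilon2\quad\text{for all }w.\tag{13}$$

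For $u\in[-\pi,\pi]^m$ we have $\Psi(u)\le e^{-\|u\|_2^2/4}$ and $|G(w+u)-G(w)|\le2\Lambda\|u\|_2/\sqrt m$. Since $te^{-t^2/4}\le1$,

$$|G(w+u)-G(w)|\,\Psi(u)\le\delta .\tag{14}$$

Define

$$f_s(w)=\frac12\sum_lc_l\,G(w^{(l)})\,\Psi(w-w^{(l)}).$$

By Eqs. (12)–(14) and $|G|\le1$, this differs from $G(w)N^{-1}\sum_is_i\varphi_i(w)$ by at most $\epsilon/2+2\delta/\epsilon=\epsilon$.

The circuit prepares $\bigotimes_je^{-\mathrm ix_jZ/2}|+\rangle$. It measures the $v$-qubits in the $\pm$ basis, obtaining $s$ with $\mathbb Es_i=\cos v_i$. The remaining qubits are in a product state $|w\rangle$ with $|\langle w'|w\rangle|^2=\Psi(w-w')$. On these it measures the observable

$$\frac12\sum_lc_l\,G(w^{(l)})\,|w^{(l)}\rangle\langle w^{(l)}|,$$

which has norm at most $1/\epsilon$. The expectation value $f(v,w)=\mathbb E_{s|v}f_s(w)$ satisfies $\|f-g\|_\infty\le\epsilon$. So $K_p$ $(1,\epsilon)$-covers the translates of $f$, and $\|f\|_\infty\le2$.

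**The witness.** Draw $\sigma=\pm1$ uniformly. Draw the $w_j$ independently and uniformly from the $2\Lambda$ solutions of $\cos(2\Lambda w_j)=\sigma$, so that $G(w)=\sigma$. Given $w$, draw the $v_i\in\{0,\pi\}$ independently with $\mathbb E\cos v_i=\varphi_i(w)/2$. By Eq. (12) with $w'=w$,

$$\mathbb E[\sigma f]\ge\mathbb E[\sigma g]-\epsilon=\tfrac12\mathbb E\|\Phi(w)\|^2-\epsilon\ge\tfrac14(1-\delta)-\epsilon\ge\tfrac15 .$$

Let $(\omega',\omega)\in\Omega_\Lambda$, and let $S$ be the set of indices at which $\omega'$ is odd. Averaging over $v$ gives

$$\mathbb E\big[\sigma e^{\mathrm i\langle\omega',v\rangle+\mathrm i\langle\omega,w\rangle}\big]=2^{-|S|}\,\mathbb E\Big[\sigma\,e^{\mathrm i\langle\omega,w\rangle}\prod_{i\in S}\varphi_i(w)\Big].$$

If $|S|\ge\Lambda$, the modulus is at most $2^{-\Lambda}$. If $|S|<\Lambda$, the function multiplying $\sigma$ has degree less than $2\Lambda$ in each variable. Its conditional mean is then its constant Fourier coefficient for both values of $\sigma$, so the expression vanishes. Lemma 2 applies with $\eta=2^{-\Lambda}$. ∎

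## References

[BMTW19] A. Bogdanov, N. S. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

[DL93] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19 (1999).

[Kor60] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[LS09] T. Lee, A. Shraibman. Lower bounds in communication complexity. *Found. Trends Theor. Comput. Sci.* 3 (2009).

[LTD+22] J. Landman, S. Thabet, C. Dalyac, H. Mhiri, E. Kashefi. Classically approximating variational quantum machine learning with random Fourier features. arXiv:2210.13200.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[SBS+25] M. Sahebi, A. Barthe, Y. Suzuki, Z. Holmes, M. Grossi. On dequantization of supervised quantum machine learning via random Fourier features. arXiv:2505.15902.

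[SEM23] F. J. Schreiber, J. Eisert, J. J. Meyer. Classical surrogates for quantum learning models. *Phys. Rev. Lett.* 131, 100803 (2023).

[SRJ+25] R. Sweke, E. Recio-Armengol, S. Jerbi, E. Gil-Fuster, B. Fuller, J. Eisert, J. J. Meyer. Potential and limitations of random Fourier features for dequantizing quantum machine learning. *Quantum* 9, 1640 (2025). arXiv:2309.11647.

[SSG25] R. Sweke, S. Shin, E. Gil-Fuster. Kernel-based dequantization of variational QML without random Fourier features. arXiv:2503.23931.

[SSM21] M. Schuld, R. Sweke, J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. *Phys. Rev. A* 103, 032430 (2021).

[STJ24] S. Shin, Y. S. Teo, H. Jeong. Dequantizing quantum machine learning models using tensor networks. *Phys. Rev. Research* 6, 023218 (2024).

[STT12] R. A. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. COLT 2012.

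[TBG17] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.* 119, 180509 (2017).

[TMML24] S. Thabet, L. Monbroussou, E. Z. Mamon, J. Landman. When quantum and classical models disagree: learning beyond minimum norm least square. arXiv:2411.04940.

[Zha03] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15 (2003).
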